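\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb}

\newcommand{\eee}{\mathcal{E}}
\newcommand{\eff}{\mathcal{F}}
\newcommand{\cue}{\mathcal{Q}}
\newcommand{\spn}[1]{\mathrm{span}\{#1\}}

\title{A short proof of the convergence theorem for alternating and
palindromic pole swapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The single-shift pole-swapping algorithm of Mach, Steel, Vandebril, and Watkins
for complex palindromic and alternating anti-Hessenberg pencils is driven by
nested subspace iteration. A short, self-contained proof of this theorem is
given under the original assumptions: the two paired shifts are distinct, and
no pole or shift is an eigenvalue. Half of the subspaces are read off from the
zero pattern, and the rest are obtained as orthogonal complements. No Krylov
subspaces or implicit Q theorem are used, and odd and even dimensions are
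treated together. The formula for the last subspace, of codimension one, is
shown to hold if and only if the step restores the two end poles.
\end{abstract}

\section{Introduction}

The QR algorithm of Francis \cite{Fra61} and the QZ algorithm of Moler and
Stewart \cite{MolSte73} converge because each of their steps carries out a
subspace iteration on a whole nested family of subspaces \cite{Wat07}. Camps,
Meerbergen, and Vandebril \cite{CaMeVa19} showed that the same is true of their
rational QZ algorithm, which swaps poles instead of chasing bulges.

For palindromic and alternating pencils one wants algorithms that keep the
structure. Schr\"oder \cite{Sch07} devised a palindromic QR iteration and
related it to the ordinary QR algorithm for $A^{-*}A$. Kressner, Schr\"oder,
and Watkins \cite{KrScWa09} gave a bulge-chasing version, which they justified
by an extension of the implicit Q theorem. Mach, Steel, Vandebril, and Watkins
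\cite{MaStVaWa19} then introduced a pole-swapping algorithm that sends two
shifts $\rho$ and $\tilde{\rho}$ through an anti-Hessenberg pencil
$A-\lambda B$ in opposite directions. Their main result
\cite[Theorem~5.1]{MaStVaWa19} says that, if $\rho\neq\tilde{\rho}$ and no pole
or shift is an eigenvalue, a step of this algorithm is a nested subspace
iteration with $(A-\tilde{\rho}B)^{-1}(A-\rho B)$.

The proof sketched in \cite{MaStVaWa19} attaches a rational factor to each swap
and multiplies the factors, using the theory of Camps, Mach, Vandebril, and
Watkins \cite[Theorems~4.3 and~5.2]{CaMaVaWa20}. That theory rests on the
description of Hessenberg pencils by rational Krylov subspaces from
\cite{CaMeVa19}, and on a continuity argument when $B$ is singular. In even
dimension it must also be extended to a move involving three poles, a task that
\cite{MaStVaWa19} leaves to the reader. We know of no other proof.\footnote{There
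is also a monograph on pole swapping \cite{CaMaVaWa25}, whose text we have not
been able to consult. References to \cite{MaStVaWa19} are to the arXiv version.}

In this paper we prove the theorem directly, without quoting any earlier result.
For $k<n/2$ we stop the algorithm at the two moments when a shift stands in
position $k$, and a comparison of the two zero patterns gives the $k$th
subspace. The other subspaces follow by taking orthogonal complements. There is
no induction, and the effect of an individual swap is never calculated.

The proof also brings out one correction. In \cite{MaStVaWa19} the step may end
with arbitrary new poles at the two ends, and the theorem is stated for
$k=1,\ldots,n-1$. This is right for $k\leq n-2$. We show that for $k=n-1$ it is
right exactly when the original end poles are put back.

\section{Definitions and basic facts}

Throughout, $A$ and $B$ are complex $n\times n$ matrices with $n\geq 3$, and
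arithmetic is exact. For $\mu=\alpha/\beta\in\mathbb{C}\cup\{\infty\}$ we write
$A-\mu B$ for $\beta A-\alpha B$. The undetermined nonzero scalar factor has no
effect on the subspaces we consider. We call $\mu$ an \emph{eigenvalue} if
$A-\mu B$ is singular.

The pair $(A,B)$ is assumed to be either \emph{palindromic} ($B=A^{*}$) or
\emph{alternating} ($A^{*}=A$ and $B^{*}=-B$). Put
$\tilde{\mu}=1/\overline{\mu}$ in the first case and
$\tilde{\mu}=-\overline{\mu}$ in the second. The matrix $(\beta A-\alpha B)^{*}$
equals $\overline{\beta}B-\overline{\alpha}A$ or
$\overline{\beta}A+\overline{\alpha}B$, respectively. In both cases, therefore,
\begin{equation}\label{eq:star}
(A-\mu B)^{*}=A-\tilde{\mu}B
\end{equation}
up to a nonzero factor. From here on we need not distinguish the two structures.

The pair is \emph{anti-Hessenberg} if $a_{ij}=b_{ij}=0$ for $i+j<n$. As in
\cite{MaStVaWa19}, we require that $a_{n-k,k}$ and $b_{n-k,k}$ are not both
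zero, and we call
\[
\sigma_{k}=a_{n-k,k}/b_{n-k,k},\qquad k=1,\ldots,n-1,
\]
the \emph{pole in position $k$}. It is the one value of $\mu$ for which the
$(n-k,k)$ entry of $A-\mu B$ vanishes. By (\ref{eq:star}),
$\sigma_{n-k}=\tilde{\sigma}_{k}$.

The spans of the first $k$ and the last $k$ standard basis vectors are denoted
\[
\eee_{k}=\spn{e_{1},\ldots,e_{k}},\qquad
\eff_{k}=\spn{e_{n-k+1},\ldots,e_{n}}=\eee_{n-k}^{\perp}.
\]
The following lemma restates the zero pattern in terms of these spaces; compare
\cite[Lemma~2.2]{CaMeVa19}.

\begin{lemma}\label{lem:pattern}
If the pole $\sigma_{k}$ of an anti-Hessenberg pair $(A,B)$ is not an
eigenvalue, then
\[
(A-\sigma_{k}B)\eee_{k}=\eff_{k}
\qquad\mbox{and}\qquad
A\eee_{k}+B\eee_{k}=\eff_{k+1}.
\]
\end{lemma}

\begin{proof}
The first $k$ columns of $A$ and $B$ lie in $\eff_{k+1}$, and only column $k$
can have a nonzero entry in row $n-k$. In the nonsingular matrix
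$A-\sigma_{k}B$ this entry is zero, which gives the first equation. In $A$ or
$B$ it is nonzero, so $A\eee_{k}+B\eee_{k}$ is strictly larger than $\eff_{k}$.
This gives the second.
\end{proof}

\section{Moves on anti-Hessenberg pairs}

The algorithm is assembled from \emph{moves}. Each is a unitary congruence
$A-\lambda B\to G^{*}(A-\lambda B)G$ that produces another anti-Hessenberg
pair, necessarily with the same structure and the same eigenvalues. Formulas
for computing the moves can be found in \cite[\S~3]{MaStVaWa19}. All that
matters here is which coordinates a move acts on and what it does to the poles.

A \emph{core} is a unitary matrix that agrees with the identity outside two
adjacent rows and the corresponding columns. Let $m$ be the largest integer
less than $n/2$, so that $n=2m+1$ or $n=2m+2$.

\subsection*{Move of Type I}
Here $G$ is a core on coordinates $n-1,n$. It replaces the poles in positions
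$1$ and $n-1$ by prescribed values $\mu$ and $\tilde{\mu}$.

\subsection*{Move of Type II}
For $1\leq i<m$, the move \emph{at $i$} is the product of a core on coordinates
$i,i+1$ and a core on coordinates $n-i-1,n-i$. It exchanges the poles in
positions $i,i+1$, and also those in positions $n-i-1,n-i$.

\subsection*{Moves of Types IIo and IIe}
These act on coordinates $m,\ldots,n-m$ only, and they exchange the poles in
positions $m$ and $n-m$, which must be distinct. Two coordinates are involved
when $n$ is odd (type IIo) and three when $n$ is even (type IIe). We call
either one the \emph{middle move}.

\section{The basic algorithm}

A step of the basic algorithm of \cite[\S~5]{MaStVaWa19} starts from a shift
$\rho$ with $\rho\neq\tilde{\rho}$. A move $G_{0}$ of type~I puts $\rho$ in
position $1$ and $\tilde{\rho}$ in position $n-1$. For $i=1,\ldots,m-1$, a move
$G_{i}$ of type~II at $i$ carries $\rho$ from position $i$ to position $i+1$.
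The middle move $C$ exchanges the two shifts, leaving $\tilde{\rho}$ in
position $m$. For $i=m-1,\ldots,1$, a move $H_{i}$ of type~II at $i$ carries
$\tilde{\rho}$ from position $i+1$ to position $i$. Last, a move $H_{0}$ of
type~I removes the shifts, putting a pole $\tau$ of the user's choice in
position $1$ and $\tilde{\tau}$ in position $n-1$. The outcome is the
anti-Hessenberg pencil
\begin{equation}\label{eq:step}
\hat{A}-\lambda\hat{B}=Q^{*}(A-\lambda B)Q,\qquad
Q=G_{0}G_{1}\cdots G_{m-1}\,C\,H_{m-1}\cdots H_{1}H_{0}.
\end{equation}

\subsection*{The convergence theorem}

Let $\cue_{k}=Q\eee_{k}$. Following \cite{MaStVaWa19}, we use the name
\emph{convergence theorem} for the identification of these spaces, since it is
what makes the theory of subspace iteration \cite{Wat07} applicable.

\begin{theorem}\label{thm:main}
Let $(A,B)$ be a palindromic or alternating anti-Hessenberg pair, and apply one
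step of the basic algorithm with shift $\rho\neq\tilde{\rho}$. Assume that none
of $\sigma_{1},\ldots,\sigma_{n-1},\rho,\tilde{\rho}$ is an eigenvalue. Then
\begin{equation}\label{eq:main}
\cue_{k}=(A-\tilde{\rho}B)^{-1}(A-\rho B)\eee_{k}
\end{equation}
for $k=1,\ldots,n-2$. Equation {\rm(\ref{eq:main})} holds for $k=n-1$ if and
only if $\tau=\sigma_{1}$. In the coordinates of the new pencil
{\rm(\ref{eq:step})}, each $\cue_{k}$ becomes $\eee_{k}$.
\end{theorem}

\begin{proof}
The last statement is just $Q^{*}\cue_{k}=\eee_{k}$. Put
\[
M=A-\rho B,\qquad T=M^{-*}M,\qquad R=T^{-1}Q.
\]
By (\ref{eq:star}), equation (\ref{eq:main}) says that $Q\eee_{k}=T\eee_{k}$,
or equivalently $R\eee_{k}=\eee_{k}$.

First let $k\leq m$. Write $Q=UVW$, where
\[
U=G_{0}\cdots G_{k-1},\qquad W=H_{k-1}\cdots H_{0},
\]
and $V$ is the product of the moves in between. Every core in $U$ or $W$ acts
on two coordinates that are both at most $k$ or both at least $n-k>k$. Hence
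$U\eee_{k}=W\eee_{k}=\eee_{k}$. The moves in $V$ do not touch the last $k$
coordinates, so $V\eff_{k}=\eff_{k}$. The pole in position $k$ is $\rho$ after
the congruence by $U$, and it is $\tilde{\rho}$ after the congruence by $UV$.
Lemma~\ref{lem:pattern}, applied to these two pencils, gives
$U^{*}MU\eee_{k}=\eff_{k}$ and $(UV)^{*}M^{*}UV\eee_{k}=\eff_{k}$. Therefore
\begin{equation}\label{eq:chain}
M\eee_{k}=MU\eee_{k}=U\eff_{k}=UV\eff_{k}=M^{*}UV\eee_{k}=M^{*}Q\eee_{k},
\end{equation}
which is (\ref{eq:main}).

For the remaining values of $k$, note that
$T^{*}MT=M^{*}M^{-1}MM^{-*}M=M$, and hence also $T^{*}M^{*}T=M^{*}$. Since
$\rho\neq\tilde{\rho}$, both $A$ and $B$ are linear combinations of $M$ and
$M^{*}$. Thus $T^{*}AT=A$ and $T^{*}BT=B$, and substituting $Q=TR$ into
(\ref{eq:step}) yields
\begin{equation}\label{eq:R}
R^{*}AR=\hat{A},\qquad R^{*}BR=\hat{B}.
\end{equation}

Now let $m<k\leq n-2$, and set $j=n-1-k$. Then $1\leq j\leq m$, so we already
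know that $R\eee_{j}=\eee_{j}$. By Lemma~\ref{lem:pattern}, (\ref{eq:R}), and
the anti-Hessenberg form of $(\hat{A},\hat{B})$,
\[
R^{*}\eff_{j+1}=R^{*}(AR\eee_{j}+BR\eee_{j})
=\hat{A}\eee_{j}+\hat{B}\eee_{j}\subseteq\eff_{j+1}.
\]
So $\eff_{j+1}^{\perp}=\eee_{k}$ is invariant under the nonsingular matrix $R$,
that is, $R\eee_{k}=\eee_{k}$.

Finally let $k=n-1$, and put $x=(A-\tau B)e_{1}$. By Lemma~\ref{lem:pattern},
$Ae_{1}$ and $Be_{1}$ are a basis of $\eff_{2}$, so $x$ is a nonzero vector in
$\eff_{2}$. By (\ref{eq:R}) and $R\eee_{1}=\eee_{1}$, the vector $R^{*}x$ is a
multiple of $(\hat{A}-\tau\hat{B})e_{1}$. This is a multiple of $e_{n}$,
because $\tau$ is the first pole of the new pencil. Hence $x$ is orthogonal to
$R\eee_{n-1}$, and by dimension
\begin{equation}\label{eq:last}
R\eee_{n-1}=x^{\perp}.
\end{equation}
This space is $\eee_{n-1}$ exactly when entry $n-1$ of $x$ is zero, that is,
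when $\tau=\sigma_{1}$.
\end{proof}

Remark: Some ingredients of this proof are old. The identity $T^{*}MT=M$ for
the \emph{cosquare} $T=M^{-*}M$ is classical, and the role of the cosquare in
palindromic iterations was recognized in \cite{Sch07,KrScWa09}. The idea that
half of a structured family of subspaces determines the other half is familiar
from the Hamiltonian QR algorithm of Byers \cite{Bye86}. A computation like
(\ref{eq:chain}), for $k=1$ and a single swap, occurs in the proof of
\cite[Theorem~4.3]{CaMaVaWa20}, where Krylov subspaces take over for larger
$k$. The simplification here comes from applying (\ref{eq:chain}) to all of the
moves at once, for every $k<n/2$. The middle move then lies inside $V$, where
its details are irrelevant.

\subsection*{The last subspace}

Equation (\ref{eq:last}) also tells us what happens when the end poles are
changed. Suppose, in addition to the hypotheses of Theorem~\ref{thm:main}, that
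$\tau$ is not an eigenvalue. By (\ref{eq:star}),
$x^{\perp}=(A-\tilde{\tau}B)^{-1}\eee_{1}^{\perp}$. By
Lemma~\ref{lem:pattern},
$\eee_{1}^{\perp}=\eff_{n-1}=(A-\sigma_{n-1}B)\eee_{n-1}$. Multiplying
(\ref{eq:last}) by $T$, we obtain
\[
\cue_{n-1}=(A-\tilde{\rho}B)^{-1}(A-\rho B)\,
(A-\tilde{\tau}B)^{-1}(A-\sigma_{n-1}B)\,\eee_{n-1}.
\]
The two extra factors cancel when $\tau=\sigma_{1}$.

A small example shows that they cannot be omitted in general. Take the
palindromic pair with
\[
A=\left[\begin{array}{ccc}0&1&0\\0&0&1\\1&0&0\end{array}\right],
\qquad B=A^{*}=A^{-1}.
\]
Its eigenvalues are the cube roots of unity, and its poles are $\sigma_{1}=0$
and $\sigma_{2}=\infty$. With $\rho=0$ we have
$T=A^{2}=[\,e_{2}\ e_{3}\ e_{1}\,]$, and we can take $G_{0}=I$ and
$C=[\,e_{2}\ e_{1}\ e_{3}\,]$. If $\tau=0$, then $H_{0}$ interchanges the last
two coordinates and $Q=T$. If $\tau=\infty$, then $H_{0}=I$, and
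$\cue_{2}=\spn{e_{1},e_{2}}$ differs from $T\eee_{2}=\spn{e_{2},e_{3}}$.

\section{Conclusions}

We have proved the convergence theorem of \cite{MaStVaWa19}, under its original
assumptions, from two facts. A shift in position $k$ maps $\eee_{k}$ onto
$\eff_{k}$, and congruence by the iteration matrix leaves the pencil unchanged.
One argument covers both structures, both parities of $n$, and singular $B$.
It also shows that the formula for the subspace of codimension one is valid
precisely when the end poles are restored.

\end{document}
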